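# Optimal Rates for Shared-Basis Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basis model compresses a generalized additive model (GAM) by expressing its $D$ shape functions through $B$ shared functions. The existing guarantee for such models needs a kernel with exponentially decaying eigenvalues, and its proof treats the bases as fixed. We determine what can be achieved when the bases are learned. For every bounded kernel and arbitrarily dependent features, we give a learner whose excess risk over the best GAM of norm $R$ is $O(R\sqrt D\,(\rho_B+n^{-1/2}))$, where $\rho_B$ is an explicit function of the spectrum. Without any decay assumption, $\rho_B=O(1/B)$, whereas spectral truncation gives $B^{-1/2}$. Thus $O(\sqrt D)$ bases suffice at fixed norm and accuracy. When the features have a common marginal, the term $R\sqrt D\rho_B$ is optimal up to an absolute constant for every spectrum, even among arbitrary neural bases.

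## 1 Introduction

A GAM [13] predicts by adding one shape function per feature. Fitting a separate network to each feature [1] is costly in high dimension, so Radenovic, Dubey and Mahajan [19] introduced Neural Basis Models (NBMs), in which all shape functions are combinations of $B$ learned bases. To justify a small $B$, they consider shape functions in a reproducing kernel Hilbert space (RKHS) with eigenvalues $\lambda_j\le C_1e^{-C_2j^\gamma}$. Their Theorem 1 states that the empirical risk minimizer (ERM) over basis models has, with probability $1-\delta$, excess risk at most

$$
2B_{\boldsymbol w}\sqrt{B/n}+\frac{DC_2}{C_1}e^{-B^\gamma}+5\sqrt{\log(4/\delta)/n}. \tag{1}
$$

Here $B_{\boldsymbol w}$ bounds the Euclidean norm of the feature weights.

The proof keeps the first $B$ eigenfunctions of the kernel. At best, this gives approximation error $R\sqrt{D\lambda_{B+1}}$ for a GAM of norm $R$. It makes no use of the freedom to learn the bases, and for slowly decaying spectra it may call for almost as many bases as features.

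In this work we show that learned bases are governed by a different quantity,

$$
\rho_B=\max_{m>B}\ \frac{\sqrt{m-B}}{\sum_{j\le m}\lambda_j^{-1/2}}, \tag{2}
$$

where the ratio is zero if $\lambda_m=0$. It never exceeds $\sqrt{\lambda_{B+1}}$, and is often smaller by a factor of order $\sqrt B$; see Table 1. Our learner hashes the directions that truncation would discard into a few shared functions, so that the errors of different features cancel in the prediction.

We make four contributions. (i) We prove a generalization bound with approximation term $R\sqrt D\rho_B$, with no assumption on spectral decay or on the dependence between features. (ii) We prove a matching lower bound for every spectrum, against arbitrary measurable bases. (iii) We show that the gain is unavailable both to kernel bases chosen without the labels and to the norm-constrained class of [19], and that enlarging the norm budget lets ERM recover it. (iv) We show that the first term of (1) is incorrect as printed, and give a valid replacement.

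**Table 1:** Order of the worst-case approximation error divided by $R\sqrt D$, for features with a common marginal and $D\ge4B$.

| Spectrum | Spectral truncation | Learned bases (this work, optimal) |
|---|---|---|
| only $\sum_j\lambda_j\le1$ | $B^{-1/2}$ | $B^{-1}$ |
| $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$ | $B^{-\alpha/2}$ | $B^{-(\alpha+1)/2}$ |
| $\lambda_j\asymp e^{-cj^\gamma}$, $0<\gamma<1$ | $e^{-cB^\gamma/2}$ | $B^{-(1-\gamma)/2}e^{-cB^\gamma/2}$ |
| $\lambda_j\asymp e^{-cj^\gamma}$, $\gamma\ge1$ | $e^{-c(B+1)^\gamma/2}$ | $e^{-c(B+1)^\gamma/2}$ |

## 2 Related work

Representing many regression curves through a few common functions was studied by Kneip [15], and reduced-rank additive models by Foygel et al. [11]. NBMs have recently been combined with feature selection [14]. Minimax theory for additive models [20, 10] concerns the sample size and does not constrain the number of shared bases.

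For a single function in an RKHS ball, spectral truncation gives the optimal fixed subspace [18], and Nyström methods approach its accuracy with random subspaces [21, 6]. To our knowledge, the truncation rate is the best previously available for basis models over an RKHS ball. Expression (2) is known in another role: it is the best $B$-term approximation width of $\mathrm{diag}(\sqrt{\lambda_j}):\ell_1\to\ell_2$ [23, 12]. We do not use that result.

Our construction borrows from randomized linear algebra. Treating leading directions exactly and sketching the rest is the idea of Hutch++ [16], and our Proposition 1 is a direct adaptation of it. Signed hashing comes from [5, 24], and the sampling scheme from [8, 22]. Unbiased low-rank approximation is studied in [4, 2, 9]. The optimality results of [4, 2] concern Frobenius error, whereas we control prediction error. Matching an effective dimension to the sketch size appears in [7], and our exchangeability argument follows the style of [17]. What we add is a weighted hashing rule that is optimal for every spectrum, its data-driven version, and the lower bounds.

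## 3 Method

### 3.1 Background

**Data and kernel.** We observe $n\ge2$ independent samples $(\boldsymbol x,y)\sim P$ with $\boldsymbol x\in\mathcal Z^D$ and $\mathcal Z\subseteq\mathbb R$. The loss $\ell(\cdot,y)$ is 1-Lipschitz with $\mathbb E|\ell(0,y)|<\infty$, and the risk is $\mathcal L(g)=\mathbb E\,\ell(g(\boldsymbol x),y)$. Let $\mathcal H$ be a separable RKHS on $\mathcal Z$ with measurable kernel $k$, feature map $\phi$, and $k(z,z)\le1$.

Let $\mu$ be the average of the laws of $x_1,\dots,x_D$. The features have a *common marginal* if all these laws equal $\mu$, as happens for continuous features after a quantile transformation. The *spectrum* $\lambda_1\ge\lambda_2\ge\dots\ge0$ consists of the eigenvalues of $T=\int\phi\otimes\phi\,d\mu$, so $\sum_j\lambda_j\le1$. We write $\|\cdot\|_P$ and $\|\cdot\|_\mu$ for the $L^2$ norms.

**Definition 1.** Let $R>0$ and $B\ge1$.

- $\mathcal H_A(R)$ is the class of GAMs $g(\boldsymbol x)=\sum_i g_i(x_i)$ with $\sum_i\|g_i\|_{\mathcal H}^2\le R^2$.
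- $\mathcal H_B(R)$ is the subclass in which $g_1,\dots,g_D$ span a space of dimension at most $B$.
- $\mathcal M_B$ is the class of all models $a_0+\sum_i\sum_{b\le B}a_{ib}h_b(x_i)$ with arbitrary measurable $h_b$.

The first two are the classes of [19], with $R=B_{\mathcal H}B_{\boldsymbol w}$ the product of their bounds on shape functions and weights. The third contains every NBM with $B$ bases. Throughout, $g_\star$ minimizes $\mathcal L$ over $\mathcal H_A(R)$.

For a GAM $g$, put $\mathbf g=(g_1,\dots,g_D)^\top:\mathcal Z\to\mathbb R^D$ and

$$
Z(\boldsymbol x)=\frac1D\sum_{i=1}^D\mathbf g(x_i)\mathbf g(x_i)^\top,\qquad K=\mathbb EZ(\boldsymbol x)=\int\mathbf g\mathbf g^\top d\mu .
$$

Both matrices are positive semidefinite (PSD), and $\operatorname{tr}Z(\boldsymbol x)\le R^2$ when $g\in\mathcal H_A(R)$. We assume $D>B$, since otherwise no compression is needed.

### 3.2 Our construction

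**Weighted hashing.** Suppose $\mathbf g=\sum_{j\le N}u_j\psi_j$, with orthonormal $u_j\in\mathbb R^D$ and scalar functions $\psi_j$. Take $q_j\in[0,1]$ and an integer $r\ge1$ such that $\sum_j(1-q_j)\le B-r$. Draw a set $J\subseteq\{1,\dots,N\}$ with

$$
\Pr(j\in J)=q_j,\qquad \Pr(j,l\in J)\le q_jq_l\ \ (j\ne l),\qquad N-|J|\le B-r. \tag{3}
$$

Lemma 1 recalls how to do so. Independently, draw independent uniform signs $\epsilon_j$ and buckets $\pi(j)\in\{1,\dots,r\}$. Set

$$
h_b=\sum_{l\in J:\,\pi(l)=b}\epsilon_l\sqrt{q_l}\,\psi_l,\qquad
\tilde\psi_j=\begin{cases}\psi_j,&j\notin J,\\ \epsilon_jh_{\pi(j)}/\sqrt{q_j},&j\in J.\end{cases}
$$

The output $\tilde g$ has shape functions $\tilde{\mathbf g}=\sum_ju_j\tilde\psi_j$. Its bases are $h_1,\dots,h_r$ and the $\psi_j$ with $j\notin J$, so $\tilde g\in\mathcal M_B$.

**Selecting the weights.** For a PSD matrix $M$ and $t>0$, let $\mathrm{df}_M(t)=\operatorname{tr}M(M+tI)^{-1}$. Given $\tau>0$ with $\mathrm{df}_M(\tau)\le B+\frac12$, the procedure $\mathrm{Compress}(g,M,\tau)$ is as follows. Write $M=\sum_{j\le D}s_ju_ju_j^\top$ with $s_1\ge s_2\ge\cdots$, and set

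$$
\psi_j=u_j^\top\mathbf g,\qquad t=7\tau,\qquad r=\lfloor B-\mathrm{df}_M(t)\rfloor .
$$

- If $r\ge1$, hash into $r$ buckets with $q_j=t/(s_j+t)$. This uses at most $B$ bases.
- If $r\le0$, keep $\psi_1,\dots,\psi_B$ and hash the rest into one bucket with $q_j=1$. This uses at most $B+1$ bases. The *common-marginal variant* deletes the rest instead, and uses at most $B$.

**The learner.** Fit $\bar g$ by ERM over $\mathcal H_A(R)$ on half of the sample. Form $Z(\boldsymbol x)$ from $\bar g$, and let $M$ be its average over the remaining $n'$ inputs. Return $\hat g=\mathrm{Compress}(\bar g,M,\tau(M))$, where

$$
\tau(M)=\min\{\tau\ge R^2/n':\ \mathrm{df}_M(\tau)\le B+\tfrac12\}. \tag{4}
$$

The learner knows neither $\mu$ nor the spectrum. For a convex loss, its main costs are one convex program and one eigendecomposition.

### 3.3 Discussion

**A simple special case.** The prediction $g(\boldsymbol x)$ is the trace of the matrix $(g_l(x_i))_{l,i}$, which explains why trace estimation is relevant. Weights in $\{0,1\}$ already give the first row of Table 1.

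**Proposition 1.** For every $g\in\mathcal H_A(R)$ there is a random $\tilde g\in\mathcal M_B$, constructed without data, such that for every $\boldsymbol x$,

$$
\mathbb E\tilde g(\boldsymbol x)=g(\boldsymbol x),\qquad \mathbb E(\tilde g(\boldsymbol x)-g(\boldsymbol x))^2\le 8DR^2/B^2 .
$$

Fractional weights allow us to reach $\rho_B$ for every spectrum.

**The assumptions of [19].** That paper expands the kernel with respect to Lebesgue measure, and its proof uses eigenfunctions bounded by 1 and $\gamma\ge1$. Under these conditions, each tail sum of our spectrum is at most the corresponding tail sum of theirs, whatever $\mu$ is. Their setting therefore has $\lambda_j=O(e^{-C_2j^\gamma})$ and is covered by ours.

**The first term of (1).** The estimation error must depend on $D$. Take $k(z,z')=zz'$ on $[0,1]$, which satisfies the decay assumption with $\gamma=1$. Let $B_{\mathcal H}=B_{\boldsymbol w}=1$ and $\ell(u,y)=\min(1,|u-y|)$. Split $D=4n^2$ features into $2n$ equal groups. Let $\boldsymbol x$ be the indicator vector of a uniformly random group $j$, and let $y=\theta_j\in\{\pm1\}$.

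Giving each feature of group $j$ the weight $\theta_j/(2n)$ yields a model of norm 1 and risk 0. At least half of the groups are unseen in the sample. Averaging over $\theta$ shows that every learner has expected risk at least $1/4$ for some $\theta$. Yet (1) tends to zero for $B=\lceil2\log D\rceil$ and $\delta=1/n$.

**Pairwise interactions.** Our upper bounds never use that $\mathcal Z\subseteq\mathbb R$. They therefore apply to the $\binom D2$ dependent inputs $(x_i,x_j)$ of a pairwise model. In particular, $O(RD/\varepsilon)$ bivariate bases give approximation error $\varepsilon$ for any bounded kernel.

## 4 Results

All proofs are in the Appendix. In the statements, $C$ and $c$ are positive absolute constants.

### 4.1 Generalization bound

**Theorem 1.** For every kernel and distribution as in Section 3.1, the learner returns $\hat g\in\mathcal M_{B+1}$ with

$$
\mathbb E\mathcal L(\hat g)-\mathcal L(g_\star)\le CR\sqrt D\Big(\rho_B+\frac1{\sqrt n}\Big).
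$$

If $\ell$ takes values in $[0,1]$ and $\delta\in(0,1)$, adding a validation step gives, with probability at least $1-\delta$,

$$
\mathcal L(\hat g)-\mathcal L(g_\star)\le CR\sqrt D\,\rho_B+C(1+R\sqrt D)\sqrt{\frac{\log(2/\delta)}n}.
$$

If the features have a common marginal, the common-marginal variant satisfies both bounds with $\hat g\in\mathcal M_B$.

Since $\rho_B\le1/(2B)$, about $\sqrt n$ bases always match the usual $R\sqrt{D/n}$ guarantee of the full GAM, however large $D$ is.

### 4.2 Optimality

**Theorem 2.** Let $D\ge4B$, and let $\lambda_1\ge\lambda_2\ge\dots\ge0$ have sum in $(0,1]$. There are a continuous kernel on a compact subset of $\mathbb R$, with $k(z,z)\le1$, and a measure $\mu$ giving this spectrum, such that the following holds for the absolute loss. For every learner with values in $\mathcal M_B$, some $P$ with common marginal $\mu$ satisfies

$$
\mathbb E\mathcal L(\hat g)-\mathcal L(g_\star)\ge cR\sqrt D\Big(\rho_B+\sqrt{\lambda_1/n}\Big).
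$$

Apply this with $\lambda_1=\dots=\lambda_{2B}=1/(2B)$, and again with $\lambda_1=1$. Together with Proposition 1 applied to the full ERM, it shows that the minimax excess risk for the worst bounded kernel is

$$
\Theta\big(R\sqrt D\,(1/B+1/\sqrt n)\big).
$$

For approximation in $L^2$, the rate is sharp for each individual kernel. Because $\mathcal M_B$ has a free intercept, the relevant eigenvalues are those of the centered operator $T^\circ$, defined by $\langle f,T^\circ f\rangle=\operatorname{Var}_\mu f$. Let $\rho_B^\circ$ be (2) for these eigenvalues.

**Theorem 3.** For every kernel as in Section 3.1, every $\mu$, and $D\ge4B$,

$$
\frac1{\sqrt2}R\sqrt D\,\rho^\circ_B\ \le\ \sup_P\ \sup_{g\in\mathcal H_A(R)}\ \inf_{\tilde g\in\mathcal M_B}\|g-\tilde g\|_P\ \le\ 43R\sqrt D\,\rho_B^\circ,
$$

where $P$ ranges over the distributions with common marginal $\mu$.

In particular, when $\lambda_j\asymp e^{-j}$, the $O(\log D)$ bases proposed in [19] are also necessary at fixed norm and accuracy.

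### 4.3 Comparison with baselines

The next result shows that no better analysis of the standard methods could give our rate.

**Proposition 2.** Consider the kernel and measure of Theorem 2. In both statements, $P$ has common marginal $\mu$.

(i) Suppose $B$ bases in $\mathcal H$ are chosen without the labels, possibly at random. For some $P$ and $g\in\mathcal H_A(R)$, the expected $L^1(P)$ distance from $g$ to the models with these bases is at least $\frac14R\sqrt{D\lambda_{2B}}$.

(ii) Let $\kappa\ge1$, and let $N$ be a power of two with $4\kappa^2B\le N\le D$. For some $P$ and $g\in\mathcal H_A(R)$, the $L^1(P)$ distance from $g$ to $\mathcal H_B(\kappa R)$ is at least $\frac15R\sqrt{D\lambda_N}$.

With $y=g(\boldsymbol x)$ and the absolute loss, these distances are excess risks. Part (i) covers spectral and Nyström bases. Part (ii), with $\kappa=1$, covers the estimator of [19] and principal component truncation of the shape functions. Under polynomial decay, each of these loses a factor of order $\sqrt B$ in approximation error.

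### 4.4 Empirical risk minimization

ERM can recover the gain once its norm budget is enlarged. Put $\Lambda_N=\lambda_{N+1}$ if the features have a common marginal, and $\Lambda_N=\sum_{j>N}\lambda_j$ otherwise.

**Theorem 4.** Let $\ell$ take values in $[0,1]$, let $\nu\ge0$ be an integer, and put $\kappa=\sqrt{2\nu+4}$. Let $\hat g$ be the ERM over $\mathcal H_B(\kappa R)$. For each integer $1\le r\le B$, with probability at least $1-\delta$,

$$
\mathcal L(\hat g)-\mathcal L(g_\star)\le R\sqrt D\left(2\sqrt{\frac{\lambda_{B-r+1}}r}+\sqrt{\Lambda_{B+\nu r}}+\frac{2\kappa}{\sqrt n}\right)+\sqrt{\frac{2\log(1/\delta)}n}.
$$

For the ERM over $\mathcal H_B(R)$, the bound holds with the bracket replaced by $\sqrt{\Lambda_B}+2/\sqrt n$.

The last sentence is the standard truncation argument, and it repairs (1). In the third row of Table 1, the choice $r=\lceil B^{1-\gamma}\rceil$ attains the optimal approximation term with $\kappa=O(\sqrt{\log(2B)})$. In the second row, $r=\lceil B/2\rceil$ gives approximation error of order

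$$
R\sqrt D\,\big(B^{-(\alpha+1)/2}+(\kappa^2B)^{-\alpha/2}\big).
$$

By the proof of Theorem 2 and Proposition 2(ii), both terms are necessary when $D\ge8\kappa^2B$.

## 5 Conclusion and future work

We have identified the worst-case cost of sharing $B$ bases for every spectrum. Sharing remains effective without spectral decay, and learned bases can be polynomially more accurate than fixed ones.

The results have limits. The lower bounds use strongly dependent features, and a particular distribution may need fewer bases. For a fixed spectrum, the estimation terms of Theorems 1 and 2 differ by a factor $\sqrt{\lambda_1}$, and the absolute constants are not optimized. Hashing preserves predictions but can change individual shape functions substantially, which matters for interpretation. Whether gradient training of an NBM attains these rates remains open.

## References

1. R. Agarwal et al. Neural additive models: Interpretable machine learning with neural nets. *NeurIPS*, 2021.
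2. L. P. Barnes, S. Cameron, B. Howard. On unbiased low-rank approximation with minimum distortion. arXiv:2505.09647.
3. P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.
4. F. Benzing, M. Gauy, A. Mujika, A. Martinsson, A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. *ICML*, 2019.
5. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
6. A. Della Vecchia, J. Mourtada, E. De Vito, L. Rosasco. Regularized ERM on random subspaces. arXiv:2006.10016.
7. M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. *NeurIPS*, 2020.
8. J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.
9. E. Epperly. Make the most of what you have: Resource-efficient randomized algorithms for matrix computations. arXiv:2512.15929.
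10. B. Ferrere, F. Gamboa, J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
11. R. Foygel, M. Horrell, M. Drton, J. Lafferty. Nonparametric reduced rank regression. *NeurIPS*, 2012.
12. F. Gao. Exact value of the $n$-term approximation of a diagonal operator. *J. Approx. Theory*, 2010.
13. T. Hastie, R. Tibshirani. Generalized additive models. *Statistical Science*, 1986.
14. Y. Kishimoto, K. Yamanishi, T. Matsuda, S. Shirakawa. Neural additive and basis models with feature selection and interactions. arXiv:2606.19850.
15. A. Kneip. Nonparametric estimation of common regressors for similar curve data. *Ann. Statist.*, 1994.
16. R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.
17. J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 2022.
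18. A. Pinkus. *$n$-Widths in Approximation Theory*. Springer, 1985.
19. F. Radenovic, A. Dubey, D. Mahajan. Neural basis models for interpretability. *NeurIPS*, 2022.
20. G. Raskutti, M. Wainwright, B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR*, 2012.
21. A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.
22. A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.
23. A. I. Stepanets. *Methods of Approximation Theory*. VSP, 2005.
24. K. Weinberger, A. Dasgupta, J. Langford, A. Smola, J. Attenberg. Feature hashing for large scale multitask learning. *ICML*, 2009.

## A Appendix

### A.1 Notation and standard facts

Put $\beta_j=\lambda_j^{-1/2}\in[1,\infty]$ and $S_m=\sum_{j\le m}\beta_j$. The sequence $S_m/m$ is nondecreasing, and $\sqrt{m-B}/m$ decreases for $m\ge2B$. Hence the maximum in (2) is attained at some $m\le2B$.

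**Evaluating $\rho_B$.** Write $d=m-B$. We have $S_m\ge d\beta_{B+1}$, and $S_m\ge(d+r)\beta_{B-r+1}$ for $1\le r\le B$. Convexity and $\sum_j\lambda_j\le1$ give $S_m\ge m^{3/2}$. These inequalities, and the choice $m=2B$, yield

$$
\frac{\lambda_{2B}}{4B}\le\rho_B^2\le\min\Big\{\lambda_{B+1},\ \frac{\lambda_{B-r+1}}{4r},\ \frac4{27B^2}\Big\}.
$$

The first two rows of Table 1 follow with $r=\lceil B/2\rceil$. For the third, take $r=\lceil B^{1-\gamma}\rceil$ above and $m=B+r$ in (2). Then $S_m\asymp m^{1-\gamma}\beta_m$ and $\lambda_{B-r+1}\asymp\lambda_m\asymp\lambda_B$. For the fourth, take $m=B+1$, where $S_m\asymp\beta_m$.

**Estimation error.** The class $\mathcal H_A(R)$ is a ball of linear predictors whose feature vector $(\phi(x_i))_i$ has norm at most $\sqrt D$. Its Rademacher complexity is therefore at most $R\sqrt{D/n}$. By symmetrization and contraction (see [3]), the ERM $\hat g$ over any $\mathcal G\subseteq\mathcal H_A(R)$ satisfies, for each fixed $g\in\mathcal G$,

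$$
\mathbb E\mathcal L(\hat g)-\mathcal L(g)\le2R\sqrt{D/n}. \tag{5}
$$

For a loss in $[0,1]$, McDiarmid's inequality gives, with probability at least $1-\delta$,

$$
\mathcal L(\hat g)-\mathcal L(g)\le2R\sqrt{D/n}+\sqrt{2\log(1/\delta)/n}. \tag{6}
$$

**Random signs.** Let $Y=v_0+\sum_j\epsilon_jv_j$, with independent uniform signs and square-summable Euclidean coefficients. Multiplying $v_0$ by another independent sign does not change the law of $\|Y\|$. Expanding then gives $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. The Paley–Zygmund and Hölder inequalities imply

$$
\Pr\big(\|Y\|^2\ge\tfrac12\mathbb E\|Y\|^2\big)\ge\tfrac1{12},\qquad \mathbb E\|Y\|\ge\sqrt{\mathbb E\|Y\|^2/3}. \tag{7}
$$

### A.2 Learning-theoretic guarantees for learned bases

*Proof of Theorem 1.* Since $\ell$ is 1-Lipschitz,

$$
\mathcal L(\hat g)-\mathcal L(g_\star)\le\|\hat g-\bar g\|_P+\big(\mathcal L(\bar g)-\mathcal L(g_\star)\big).
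$$

Bound the second term by (5). Conditionally on $\bar g$, Lemma 4 below gives $\mathbb E\|\hat g-\bar g\|_P^2\le2000DR^2(12\rho_B^2+1/n')$. This proves the first claim.

For the second, put $p=\lceil\log_2(3/\delta)\rceil$. If $n<3p$, the claimed bound exceeds 1 for large enough $C$. Otherwise split the sample into thirds, and fit $\bar g$ on the first. Compress $\bar g$ independently on $p$ disjoint blocks of size $n'=\lfloor n/(3p)\rfloor$ from the second. Return the candidate with the smallest empirical risk on the third.

Each of the following three statements fails with probability at most $\delta/3$.

- The model $\bar g$ satisfies (6), with $g=g_\star$, sample size $\lfloor n/3\rfloor$ and confidence parameter $\delta/3$.
- Some candidate has squared distance from $\bar g$ at most twice the bound of Lemma 4. By Markov's inequality and conditional independence, this fails with probability at most $2^{-p}$.
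- The selected candidate has risk within $2\sqrt{\log(6p/\delta)/(2\lfloor n/3\rfloor)}$ of the best candidate, by Hoeffding's inequality.

Adding the three errors proves the claim. Lemma 4 also covers the common-marginal variant. ∎

**Lemma 1 (Hashing).** A random set satisfying (3) exists. For every $\boldsymbol x$, weighted hashing gives $\mathbb E\tilde g(\boldsymbol x)=g(\boldsymbol x)$ and

$$
\mathbb E(\tilde g(\boldsymbol x)-g(\boldsymbol x))^2\le\frac2r\sum_lq_l^2\sum_{i=1}^D\psi_l(x_i)^2 .
$$

*Proof.* We use pivotal sampling [8, 22]. Start from the vector $q$. While two coordinates are fractional, move them by opposite amounts, with mean zero, so that one reaches 0 or 1. If one fractional coordinate remains, round it without bias. Let $J$ be the set of ones. Each coordinate is a martingale, and each product of two distinct coordinates is a supermartingale. Also $|J|\ge\lfloor\sum_jq_j\rfloor\ge N-B+r$. This proves (3).

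Let $I_{jl}$ indicate that $j,l\in J$ and $\pi(j)=\pi(l)$, so $\mathbb EI_{jl}\le q_jq_l/r$ for $j\neq l$. Put $A_{jl}=\sum_i(u_j)_i\psi_l(x_i)$. Omitting indices with $q_j=0$, we have

$$
\tilde g(\boldsymbol x)-g(\boldsymbol x)=\sum_{j<l}I_{jl}\,\epsilon_j\epsilon_l\Big(\sqrt{q_l/q_j}\,A_{jl}+\sqrt{q_j/q_l}\,A_{lj}\Big).
$$

The products $\epsilon_j\epsilon_l$ are centered and orthonormal. Hence the mean is zero, and the second moment is at most

$$
\frac1r\sum_{j<l}(q_lA_{jl}+q_jA_{lj})^2\le\frac2r\sum_lq_l^2\sum_jA_{jl}^2 .
$$

Bessel's inequality gives $\sum_jA_{jl}^2\le\sum_i\psi_l(x_i)^2$. ∎

*Proof of Proposition 1.* Let $u_j$ be the eigenvectors of $(\langle g_i,g_l\rangle_{\mathcal H})_{i,l}$, in decreasing order of eigenvalue. The functions $\psi_j=u_j^\top\mathbf g$ are orthogonal in $\mathcal H$, and $\|\psi_j\|_{\mathcal H}^2\le R^2/j$. Bessel's inequality for $\phi(z)$ gives $\sum_{j>B-r}\psi_j(z)^2\le R^2/(B-r+1)$. Apply Lemma 1 with $r=\lceil B/2\rceil$ and $q_j=\mathbf 1\{j>B-r\}$. ∎

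**Lemma 2 (Compression).** Let $g$ have bounded shape functions, and let $\tilde g=\mathrm{Compress}(g,M,\tau)$. Put $t=7\tau$, $Q=t(M+tI)^{-1}$ and $V=\operatorname{tr}Q(I-Q)$. Then $\operatorname{tr}(Q^2M)=tV$, and

$$
\mathbb E\|\tilde g-g\|_P^2\le\frac{22D}{1+V}\operatorname{tr}(Q^2K).
$$

The same holds for the common-marginal variant when the features have a common marginal.

*Proof.* The identity follows from $V=\sum_js_jt/(s_j+t)^2$. Define

$$
\Gamma=\mathrm{df}_M(\tau)-\mathrm{df}_M(t)=\sum_j\frac{6s_j}{s_j+t}\cdot\frac\tau{s_j+\tau}\ \ge\ \frac67V .
$$

Since $\mathrm{df}_M(t)>B-r-1$, we also have $\Gamma<r+\frac32$.

If $r\ge1$, then $1+V\le1+\frac76(r+\frac32)\le4r$. Integrating Lemma 1 over $\boldsymbol x$ bounds the error by $\frac{2D}r\operatorname{tr}(Q^2K)$, which suffices.

If $r\le0$, then $\Gamma<\frac32$ and $1+V<\frac{11}4$. Moreover $s_{B+1}<t$, since otherwise

$$
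\Gamma\ge3\sum_{j\le B+1}\frac\tau{s_j+\tau}\ge3\big(B+1-\mathrm{df}_M(\tau)\big)\ge\frac32 .
$$

Thus $\Pi=\sum_{j>B}u_ju_j^\top\preceq4Q^2$. Lemma 1, with budget $B+1$ and one bucket, bounds the error by $2D\operatorname{tr}(\Pi K)\le8D\operatorname{tr}(Q^2K)$. This suffices because $8\le22/(1+V)$.

For the variant, the triangle and Cauchy–Schwarz inequalities give

$$
\|\tilde g-g\|_P^2\le\Big(\sum_i\|(\Pi\mathbf g)_i\|_\mu\Big)^2\le D\operatorname{tr}(\Pi K), \tag{8}
$$

and we conclude in the same way. ∎

**Lemma 3 (The role of the spectrum).** Let $g\in\mathcal H_A(R)$. Let $e_j$ be orthonormal eigenvectors of $T$ for the positive $\lambda_j$, and put $e_j=0$ when $\lambda_j=0$.

(a) There is an orthonormal basis $(u_j)$ of $\mathbb R^D$ such that $\psi_j=u_j^\top\mathbf g$ is orthogonal to $e_1,\dots,e_{j-1}$. It satisfies $u_j^\top Ku_j=\|\psi_j\|_\mu^2\le\lambda_j\|\psi_j\|_{\mathcal H}^2$ and $\sum_j\|\psi_j\|_{\mathcal H}^2\le R^2$.

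(b) There is a PSD matrix $F$ with $\operatorname{tr}(FK)\le12R^2\rho_B^2$ such that, for every PSD $M$ and $\tau>0$,

$$
\tau\ge\operatorname{tr}(FM)\quad\Longrightarrow\quad\mathrm{df}_M(\tau)\le B+\tfrac12 .
$$

*Proof.* (a) By Gram–Schmidt, choose the basis so that $(\langle g_i,e_l\rangle)_i\in\operatorname{span}(u_1,\dots,u_l)$ for each $l\le D$. This gives the orthogonality, and hence $\langle\psi_j,T\psi_j\rangle\le\lambda_j\|\psi_j\|_{\mathcal H}^2$. An orthogonal change of coordinates preserves the sum of squared norms.

(b) We first find an integer $d\ge1$ and numbers $q_j$ such that

$$
\sum_{j\ge1}(1-q_j)^2\le B+\frac{1-d}2,\qquad \lambda_jq_j^2\le6d\rho_B^2\quad\text{for all }j. \tag{9}
$$

If $\lambda_{B+1}=0$, take $d=1$ and $q_j=\mathbf 1\{j>B\}$. Otherwise let $m$ attain (2), and put $d=m-B$. Maximality gives $S_{m-1}\ge S_m\sqrt{1-1/d}$ and $S_{m+1}\ge S_m\sqrt{1+1/d}$. Consequently,

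$$
\beta_m\le\frac{S_m}{d+\sqrt{d^2-d}}\le\frac{S_m}{2d-1},\qquad
\beta_{m+1}\ge\frac{S_m}{d+\sqrt{d^2+d}}\ge\frac{S_m}{\sqrt6\,d}.
$$

Set $q_j=d\beta_j/S_m$ for $j\le m$, and $q_j=1$ for $j>m$. The second part of (9) follows from $d^2/S_m^2=d\rho_B^2$. For the first, note that $\sum_{j\le m}q_j=d$ and that $q_j\le d/(2d-1)$ for $j\le m$. Therefore

$$
\sum_j(1-q_j)^2\le m-2d+\frac{d^2}{2d-1}\le B-d+\frac{d+1}2 .
$$

Now put $F=\frac2d\sum_{j\le D}q_j^2u_ju_j^\top$, with the basis from (a). Part (a) and (9) give $\operatorname{tr}(FK)\le12R^2\rho_B^2$.

The function $s\mapsto s/(s+\tau)$ equals $\min_q\{(1-q)^2+q^2s/\tau\}$. Thus $M(M+\tau I)^{-1}\preceq(1-q)^2I+q^2M/\tau$ for every real $q$. Evaluate this at $u_j$ with $q=q_j$, and sum over $j$, to get

$$
\mathrm{df}_M(\tau)\le B+\frac12-\frac d2+\frac d2\cdot\frac{\operatorname{tr}(FM)}\tau .
$$

This proves the implication. ∎

**Lemma 4 (Estimating the weights).** Fix $g\in\mathcal H_A(R)$. Let $M=\frac1{n'}\sum_{a=1}^{n'}Z_a$, where the $Z_a$ are independent copies of $Z(\boldsymbol x)$. Then $\tilde g=\mathrm{Compress}(g,M,\tau(M))$ satisfies

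$$
\mathbb E\|\tilde g-g\|_P^2\le2000\,DR^2\big(12\rho_B^2+1/n'\big).
$$

The same holds for the common-marginal variant when the features have a common marginal.

*Proof.* Let $Z_0$ be another independent copy. Put $\Delta=Z_0/n'$ and $M'=M+\Delta$. Let $\tau,t,Q,V,s_j$ be the quantities associated with $M$ by (4) and Lemma 2. Use primes for those of $M'$, with the same floor $R^2/n'$ in (4). Since $\mathbb EZ_0=K$, Lemma 2 gives

$$
\mathbb E\|\tilde g-g\|_P^2\le22D\,\mathbb E\frac{\operatorname{tr}(Q^2Z_0)}{1+V}. \tag{10}
$$

By Weyl's monotonicity, $s_j'\ge s_j$, and so $\tau'\ge\tau$. Also $\sum_j(s_j'-s_j)=\operatorname{tr}\Delta\le R^2/n'\le\tau'$.

*Stability of $Q$.* We have

$$
Q(Q')^{-1}=(I+M/t)^{-1}(I+M/t')+(I+M/t)^{-1}\Delta/t' .
$$

The two terms have operator norms at most $1$ and $1/7$. Hence $\operatorname{tr}(Q^2Z_0)\le\frac{64}{49}\operatorname{tr}(Q'^2Z_0)$.

*Stability of $V$.* We claim that $\mathrm{df}_M(\tau)-\mathrm{df}_M(\tau')\le1$. This is trivial if $\tau'=\tau$. Otherwise, minimality and continuity give $\mathrm{df}_{M'}(\tau')=B+\frac12$. Since $s\mapsto s/(s+\tau')$ is $1/\tau'$-Lipschitz, $\mathrm{df}_M(\tau')\ge B-\frac12$, which proves the claim.

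For $s\ge0$, direct subtraction shows

$$
0\le\frac s{s+t}-\frac s{s+t'}\le7\Big(\frac s{s+\tau}-\frac s{s+\tau'}\Big).
$$

It follows that

$$
\sum_j\Big|\frac{s_j'}{s_j'+t'}-\frac{s_j}{s_j+t}\Big|\le\frac{\operatorname{tr}\Delta}{t'}+7\le8 .
$$

The map $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$. Hence $V'\le V+8$, and $1+V'\le9(1+V)$.

*Exchangeability.* The matrix $M'$ is symmetric in $Z_0,\dots,Z_{n'}$, and $\operatorname{tr}(Q'^2M')=7\tau'V'$. Therefore

$$
\mathbb E\frac{\operatorname{tr}(Q'^2Z_0)}{1+V'}=\frac{n'}{n'+1}\,\mathbb E\frac{\operatorname{tr}(Q'^2M')}{1+V'}\le\frac{7n'}{n'+1}\,\mathbb E\tau' .
$$

Lemma 3(b) gives $\tau'\le R^2/n'+\operatorname{tr}(FM')$, and $\mathbb EM'=\frac{n'+1}{n'}K$. So the last display is at most $7R^2(12\rho_B^2+1/n')$. Substituting in (10) finishes the proof, as $22\cdot\frac{64}{49}\cdot9\cdot7<2000$. ∎

### A.3 Optimality of the rate

*Proof of Theorem 3.* Here $\lambda_j$, $\beta_j$ and $S_m$ refer to $T^\circ$.

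*Upper bound.* Center each $g_i$ under $\mu$, and move the means into the intercept. The matrix $K$ of the centered functions is their covariance matrix, and the proof of Lemma 3 applies unchanged with $T^\circ$ in place of $T$. So every $\tau>12R^2(\rho_B^\circ)^2$ has $\mathrm{df}_K(\tau)\le B+\frac12$. The common-marginal variant of Lemma 2, with $M=K$, gives expected squared error at most $22Dt=154D\tau$. Let $\tau$ decrease, and use $154\cdot12<43^2$.

*Lower bound.* Assume $\rho_B^\circ>0$, and let $m\le2B$ attain the maximum. Split the features into $m$ groups of sizes $D_j\ge D\beta_j/(2S_m)$. This is possible because rounding these numbers up uses at most $D/2+m\le D$ features. Let every feature in group $j$ equal $z_j$, where $z_1,\dots,z_m$ are independent with law $\mu$.

Let $\omega_j$ be orthogonal eigenvectors of $T^\circ$, scaled so that $\|\omega_j\|_{\mathcal H}=\beta_j$. Then $\boldsymbol\omega=(\omega_1,\dots,\omega_m)^\top$ has identity covariance under $\mu$. Give each feature in group $j$ the shape function $\sigma\omega_j/D_j$, where $\sigma=R\sqrt{D/2}/S_m$. This yields

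$$
g(\boldsymbol x)=\sigma\sum_{j\le m}\omega_j(z_j),\qquad \sum_i\|g_i\|_{\mathcal H}^2=\sigma^2\sum_j\frac{\beta_j^2}{D_j}\le\frac{2\sigma^2S_m^2}D=R^2. \tag{11}
$$

Any $\tilde g\in\mathcal M_B$ takes the form $a_0+\sum_jH_j(z_j)$, where the vector $\mathbf H(z)=(H_j(z))_j$ lies in a fixed subspace of $\mathbb R^m$ of dimension at most $B$. Let $\Pi$ be an orthogonal projection of rank $m-B$ that annihilates this subspace. If $\|g-\tilde g\|_P$ is finite, independence implies $H_j\in L^2(\mu)$ for every $j$. Then

$$
\|g-\tilde g\|_P^2\ge\sum_j\operatorname{Var}_\mu(\sigma\omega_j-H_j)\ge\operatorname{tr}\operatorname{Cov}_\mu\big(\Pi(\sigma\boldsymbol\omega-\mathbf H)\big)=\sigma^2(m-B).
$$

The right side equals $DR^2(\rho_B^\circ)^2/2$. ∎

*Proof of Theorem 2.* Let $\mathcal Z=\{\sum_{j\ge1}\epsilon_j3^{-j}:\epsilon_j=\pm1\}$, and let $\omega_j(z)$ be the $j$-th digit of $z$. The digits are continuous odd functions on the compact set $\mathcal Z$. Let $\mu$ make them independent and uniform, and put

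$$
k(z,z')=\sum_j\lambda_j\omega_j(z)\omega_j(z').
$$

This kernel is continuous and has $k(z,z)\le1$. The functions $\sqrt{\lambda_j}\omega_j$ with $\lambda_j>0$ form an orthonormal basis of $\mathcal H$, and $T=T^\circ$ has the prescribed spectrum.

*Approximation term.* Assume $\rho_B>0$. Use the groups and target of (11), but now let $z_j=\xi_jz$, with $z\sim\mu$ and independent uniform signs $\xi_j$. Each feature still has law $\mu$. Put $y=g(\boldsymbol x)$, so that $\mathcal L(g_\star)=0$.

Fix $\tilde g\in\mathcal M_B$, and define $\mathbf H$ and $\Pi$ as above. Splitting each $H_j$ into even and odd parts gives

$$
g(\boldsymbol x)-\tilde g(\boldsymbol x)=v_0(z)+\sum_{j\le m}\xi_jv_j(z),\qquad
\mathbf v(z)=\sigma\boldsymbol\omega(z)-\tfrac12\big(\mathbf H(z)-\mathbf H(-z)\big),
$$

for some function $v_0$. Thus $\|\mathbf v(z)\|\ge\sigma\|\Pi\boldsymbol\omega(z)\|$, and $\mathbb E\|\Pi\boldsymbol\omega(z)\|^2=m-B$. Apply (7) first to the digits of $z$, and then to $\xi$ conditionally on $z$. We obtain

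$$
\Pr\Big(|g(\boldsymbol x)-\tilde g(\boldsymbol x)|\ge\tfrac12\sigma\sqrt{m-B}\Big)\ge\frac1{144}.
$$

So every member of $\mathcal M_B$ has excess risk at least $R\sqrt{D/8}\,\rho_B/144$.

*Estimation term.* This is a standard two-point argument. Let all features equal $z\sim\mu$, and put $a=R\sqrt{D\lambda_1}$. Both models $\pm a\omega_1(z)$ lie in $\mathcal H_A(R)$, with shape functions $\pm a\omega_1/D$. For $\theta=\pm1$, let $y=a\omega_1(z)\xi$, where $\xi$ is an independent sign with mean $\theta\eta$ and $\eta=1/(4\sqrt n)$. Then $\mathcal L(g_\star)\le a(1-\eta)$.

For a predictor $f$, let $u(f)$ be the mean of $f\omega_1/a$ after clipping to $[-1,1]$. Its risk is at least $a(1-\theta\eta\,u(f))$, so its excess risk is at least $a\eta(1-\theta u(f))$. The two sample laws have Kullback–Leibler divergence $n\eta\log\frac{1+\eta}{1-\eta}\le3n\eta^2$. By Pinsker's inequality, their total variation distance is below $1/2$. Averaging over $\theta$ shows that every learner has expected excess risk at least $a\eta/2$ under one of them.

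The larger of the two lower bounds is at least half their sum. ∎

### A.4 Baselines and empirical risk minimization

*Proof of Proposition 2.* In both parts, the error is a constant plus a series in independent signs. By (7), its $L^1$ norm is at least $1/\sqrt3$ times its $L^2$ norm. We may assume that the eigenvalue in the claimed bound is positive.

(i) Let all features equal $z\sim\mu$, and put $a=R\sqrt{D\lambda_{2B}}$. The $2B$ targets $a\omega_j(z)$, $j\le2B$, lie in $\mathcal H_A(R)$. They are centered and orthogonal. Their squared $L^2$ distances to the span of the constants and any $B$ functions therefore sum to at least $Ba^2$. Each distance is at most $a$, so the average distance is at least $a/2$. The law of the bases does not depend on the target. Hence some target has expected $L^1$ distance at least $a/(2\sqrt3)\ge a/4$.

(ii) Put $D'=N\lfloor D/N\rfloor\ge D/2$. Stack Hadamard matrices to get $\Theta\in\{\pm1\}^{D'\times N}$ with $\Theta^\top\Theta=D'I$. Draw $z\sim\mu$. For $i\le D'$, obtain $x_i$ by multiplying the $j$-th digit of $z$ by $\Theta_{ij}$ for each $j\le N$. Draw the remaining features independently from $\mu$.

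For a GAM, let $G_{ij}$ be the coefficient of $\sqrt{\lambda_j}\omega_j$ in its $i$-th shape function, where $i\le D'$ and $j\le N$. The coefficient of $\omega_j(z)$ in its prediction is $\sqrt{\lambda_j}(\Theta^\top G)_{jj}$. Choose the target $g$ with $G=R\Theta/\sqrt{D'N}$ and all other coefficients zero. It has norm $R$, and $\operatorname{tr}(\Theta^\top G)=R\sqrt{D'N}$.

The matrix $\tilde G$ of any $\tilde g\in\mathcal H_B(\kappa R)$ has rank at most $B$ and Frobenius norm at most $\kappa R$. Its nuclear norm is thus at most $\kappa R\sqrt B$, which gives

$$
\operatorname{tr}(\Theta^\top\tilde G)\le\kappa R\sqrt{D'B}\le\tfrac12R\sqrt{D'N}.
$$

By Cauchy–Schwarz,

$$
\|g-\tilde g\|_P^2\ge\frac{\lambda_N}N\big(\operatorname{tr}\Theta^\top(G-\tilde G)\big)^2\ge\frac{DR^2\lambda_N}8 .
$$

The claim follows from $\sqrt{24}<5$. ∎

*Proof of Theorem 4.* Apply Lemma 3(a) to $g_\star$, and let $g^{(N)}$ be obtained by deleting all $\psi_j$ with $j>N$. Then

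$$
\|g_\star-g^{(N)}\|_P^2\le DR^2\Lambda_N. \tag{12}
$$

For a common marginal, this follows as in (8). In general, the deleted shape functions have total squared norm at most $R^2$ and are orthogonal to $e_1,\dots,e_N$. Let $\Pi$ project onto the orthogonal complement of these vectors in $\mathcal H$. The squared error at $\boldsymbol x$ is at most $R^2\sum_i\|\Pi\phi(x_i)\|_{\mathcal H}^2$, whose mean is $DR^2\sum_{j>N}\lambda_j$.

Since $g^{(B)}\in\mathcal H_B(R)$, inequalities (6) and (12) prove the last claim of the theorem.

For the main claim, take $N=B+\nu r$. Hash $g^{(N)}$ into $r$ buckets, using only the directions $j\le\min(N,D)$ and the weights $q_j=\mathbf 1\{j>B-r\}$. Lemmas 1 and 3(a) give

$$
\mathbb E\|\tilde g-g^{(N)}\|_P^2\le2DR^2\lambda_{B-r+1}/r .
$$

At most $(\nu+1)r$ directions are hashed, and any two of them collide with probability $1/r$. The signs remove the cross terms, so

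$$
\mathbb E\sum_i\|\tilde g_i\|_{\mathcal H}^2=\mathbb E\sum_j\|\tilde\psi_j\|_{\mathcal H}^2\le(\nu+2)R^2 .
$$

Some outcome is within twice both bounds, because the two quantities divided by their bounds have a sum of mean at most 2. (If the first bound is zero, that error vanishes almost surely.) This outcome lies in $\mathcal H_B(\kappa R)$, and by (12),

$$
\mathcal L(\tilde g)-\mathcal L(g_\star)\le R\sqrt D\Big(2\sqrt{\lambda_{B-r+1}/r}+\sqrt{\Lambda_N}\Big).
$$

Applying (6) with radius $\kappa R$ and comparator $\tilde g$ completes the proof. ∎
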